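# Tracing the Saliency Map Sparsity of Adversarial Training to the Roughness of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training against small $\ell_\infty$-attacks selects a Bayes classifier with small weighted $\ell_1$-norm of the gradient, and this has been proposed as the reason for sparse saliency maps. We ask whether the selected gradients are in fact sparse. The answer is decided by the regularity of the input density. Consider a Baire-generic density of class $C^s$ in dimension $d$, and the region where the labels leave the classifier free. There the gradient has at most one nonzero entry if $s<1$, and at most $d-1$ if $1\le s<2$. For $s\ge2$ it can have all $d$. Each value is attained on an open set of densities. We also give an explicit roughness condition that forces the decision boundary into axis-parallel hyperplanes. Two-layer ReLU networks trained on finite samples inherit this sparsity in a regime where weight decay vanishes faster than the budget. If the two are comparable and one class surrounds the other, sparsity fails for every density.

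## 1 Introduction

Networks trained against $\ell_\infty$-attacks (Madry et al., 2018) have input gradients that look much sparser than those of naturally trained networks (Chalasani et al., 2020). Lunk et al. (2026) recently proposed a variational explanation. In a joint limit of many samples, many neurons and small budget, they show that two-layer ReLU networks approach a Bayes classifier minimizing
$$\int_\Omega\|\nabla f\|_1\,\rho\,dx+\alpha[f]_{\mathcal B}.\tag{1}$$
Here $\rho$ is the input density, $[f]_{\mathcal B}$ is the Barron semi-norm, and $\alpha\in(0,\infty)$ is the limiting ratio of weight decay to budget. The step from (1) to sparse gradients rests on an analogy with $\ell_1$-penalized linear models.

This analogy has a weak point. On functions that are nondecreasing in every variable, the first term of (1) is linear, and for constant $\rho$ it depends only on boundary values. It then cannot tell a staircase from a diagonal. So **for which data are the selected gradients sparse, and how sparse are they?**

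In this paper we show that the small-scale behavior of $\rho$ decides. Replacing a decision boundary locally by a staircase with steps of size $h$ costs $O(h)$. A density that oscillates by $h^s$ with $s<1$ repays this cost, because the steps can be placed in its dips. Monotone pieces of the boundary are cheaper to deform, which produces a second threshold at $s=2$.

The paper makes three contributions.

- Theorem 1 determines the generic sparsity for $\alpha=0$, in every dimension and every smoothness class. It equals $1$, $d-1$ or $d$.
- Theorem 2 gives explicit conditions on the density. A rough factor in each feature suffices for 1-sparsity, however small its amplitude.
- Theorem 3 transfers these results to trained networks in the regime $\alpha=0$, which Lunk et al. left open. It also shows that every $\alpha>0$ can destroy sparsity.

## 2 Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain containing the origin. The input $X$ has a positive density $\rho\in C(\overline\Omega)$, which we normalize only when drawing samples. The label $Y\in\{0,1\}$ has conditional probability $\eta(x)=\mathbb P(Y=1\mid X=x)$, with $\eta\in C(\overline\Omega)$. Put
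$$\Omega_1=\Omega\cap\{\eta>\tfrac12\},\qquad\Omega_0=\Omega\cap\{\eta<\tfrac12\},\qquad U=\Omega\setminus(\overline{\Omega_0}\cup\overline{\Omega_1}).$$
We use the risk $\mathcal R(f)=\mathbb E|f(X)-Y|$. Its minimizers, the Bayes classifiers, form the set
$$\mathcal A=\{u:\Omega\to[0,1]\ :\ u=i\text{ a.e. on }\Omega_i,\ i=0,1\}.$$
Thus the regularizer makes its choice in the *tie region* $U$.

**Two-Layer Neural Networks.** With $\sigma(t)=\max\{t,0\}$, let
$$f_\theta(x)=b_0+\sum_{i=1}^ma_i\sigma(w_i\cdot x+b_i),\qquad R_{WD}(\theta)=\frac12\sum_{i=1}^m(a_i^2+\|w_i\|_2^2).$$
A *Barron function* has the form
$$f(x)=c+\int\sigma(w\cdot x+b)\,d\gamma(w,b),\qquad x\in\Omega,\tag{2}$$
where $\gamma$ is a finite signed measure on $\mathbb S^{d-1}\times[-b_*,b_*]$ and $b_*=\sup_\Omega\|x\|_2$. Every network has this form with $\|\gamma\|\le R_{WD}(\theta)$. To see this, normalize the $w_i$ and clip the biases, which changes each neuron only by a constant on $\Omega$.

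**Adversarial Training.** Given i.i.d. samples $(X_i,Y_i)$, we use the objective of Lunk et al. (2026) on networks with $m_n$ neurons:
$$\mathcal L_n(\theta)=\widehat{\mathcal R}_n(f_\theta)+\varepsilon_n\widehat{\mathrm{TV}}_{\varepsilon_n,n}(f_\theta)+\lambda_nR_{WD}(\theta).$$
Here $\widehat{\mathcal R}_n$ is the empirical risk. With $Q_i=\Omega\cap\{\|x-X_i\|_\infty<\varepsilon\}$, the adversarial term is
$$\widehat{\mathrm{TV}}_{\varepsilon,n}(f)=\frac1{n\varepsilon}\Big(\sum_{Y_i=0}\big(\sup_{Q_i}f-f(X_i)\big)+\sum_{Y_i=1}\big(f(X_i)-\inf_{Q_i}f\big)\Big).$$
We call $f_n=f_{\theta_n}$ a *trained sequence* if $\mathcal L_n(\theta_n)\le\inf\mathcal L_n+o(\varepsilon_n)$.

**Key optimization problem.** For $u\in BV$ write $Du=\nu_u|Du|$. For a positively 1-homogeneous function $N$, write $N(Du)=N(\nu_u)|Du|$. Set
$$\mathrm{TV}_\rho(u;W)=\int_W\rho\,\|Du\|_1=\sum_i\int_W\rho\,d|D_iu|,\qquad\mathrm{TV}_\rho(u)=\mathrm{TV}_\rho(u;\Omega).$$
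A *selected classifier* is a minimizer of $\mathrm{TV}_\rho$ over $\mathcal A\cap BV(\Omega)$. This is (1) with $\alpha=0$.

We also need a local notion. Let $V\subset\Omega$ be open and $\Lambda\ge0$. A function $u\in BV_{loc}(V;[0,1])$ is a *$\Lambda$-minimizer in $V$* if
$$\mathrm{TV}_\rho(u;W)\le\mathrm{TV}_\rho(v;W)+\Lambda\|u-v\|_{L^1(W)}$$
whenever $W\Subset V$ is open, $v\in BV(W;[0,1])$, and $u-v$ has compact support in $W$. Selected classifiers are $0$-minimizers in $U$.

**Sparsity.** We call $u$ *$k$-sparse in $V$* if $\nu_u$ has at most $k$ nonzero entries $|Du|$-a.e. in $V$. In particular, $0$-sparse means $Du=0$. The $\ell_1$-distance of $p\in\mathbb R^d$ to the $k$-sparse vectors is
$$\Phi_k(p)=\|p\|_1-N_k(p),\qquad N_k(p)=\max_{|S|=k}\sum_{i\in S}|p_i|,$$
and $N_k$ is a norm for $k\ge1$. A sequence of networks is *asymptotically $k$-sparse* if $\int_K\Phi_k(\nabla f_n)\,dx\to0$ for every compact $K\subset U$.

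## 3 Main results

We make one assumption on the labels.

**Assumption 1.** The sets $\Omega_0,\Omega_1$ are nonempty and have disjoint closures. There is $c>0$ with $|\Omega_i\cap B_h(x)|\ge ch^d$ for all $x\in\Omega_i$ and $h\le1$.

Disjointness of the closures is necessary for a Barron Bayes classifier to exist, as Lunk et al. assume. It also implies that selected classifiers exist. The second condition holds for sets with Lipschitz boundary.

For $s\ge0$, let $\mathcal C^s$ be the closure of $C^\infty(\mathbb R^d)|_{\overline\Omega}$ in the $C^s(\overline\Omega)$-norm. Let $\mathcal C^s_+$ be its open subset of positive functions. Define
$$k(s)=\begin{cases}1,&0\le s<1,\\ d-1,&1\le s<2,\\ d,&s\ge2.\end{cases}$$

**Theorem 1.** *Let $s\ge0$.*

*(i) There is a dense $G_\delta$ set of densities $\rho\in\mathcal C^s_+$ such that, for every $\eta$, every selected classifier is $k(s)$-sparse in $U$.*

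*(ii) There are an $\eta$ satisfying Assumption 1 and a nonempty open set of densities $\rho\in\mathcal C^s_+$ for which no selected classifier is $(k(s)-1)$-sparse in $U$.*

Part (i) follows from explicit criteria. Below, $r$ and $r_i$ are positive continuous functions on a compact interval containing all coordinates of points of $\overline\Omega$. We call $r$ *rough* if
$$\limsup_{y\to t}\frac{r(t)-r(y)}{|t-y|\log(1/|t-y|)}=+\infty\qquad\text{for a.e. }t.$$
For example, the exponential of a Brownian path is almost surely rough, by the law of the iterated logarithm and Fubini's theorem.

**Theorem 2.** *Let $V\subset\Omega$ be open.*

*(i) Let $\rho(x)=\rho_0(x)\prod_ir_i(x_i)$ with $\rho_0$ Lipschitz and all $r_i$ rough. Then every $\Lambda$-minimizer $u$ in $V$ is 1-sparse, for every $\Lambda\ge0$. Moreover, there are null sets $Z_i\subset\mathbb R$ such that $D_iu$ is concentrated on $\{x_i\in Z_i\}$.*

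*(ii) Let $\rho(x)=\rho_0(x)r(x_1)$ with $\rho_0\in C^2$ and $r\in C^1$. Suppose that $r'$ is not Lipschitz on any set of positive measure. Then every $0$-minimizer in $V$ is $(d-1)$-sparse.*

Our last result concerns the saliency maps of the networks themselves.

**Theorem 3.** *Let Assumption 1 hold, let $\varepsilon_n\to0$, and suppose that*
$$\frac1{\lambda_n}\Big(\sqrt{\frac{\log n}n}+\varepsilon_n^2\Big)+\frac1{\varepsilon_n\sqrt{m_n}}\to0,\qquad\alpha=\lim_{n\to\infty}\frac{\lambda_n}{\varepsilon_n}\in[0,\infty).\tag{3}$$
*Then the following hold almost surely.*

*(i) Let $\alpha=0$. Every trained sequence is precompact in $L^1(\Omega)$, and its limit points are selected classifiers. For $1\le k\le d$, all trained sequences are asymptotically $k$-sparse if and only if all selected classifiers are $k$-sparse in $U$.*

*(ii) Let $\alpha>0$ and $\eta<\frac12$ on $\partial\Omega$. Then no trained sequence is asymptotically $(d-1)$-sparse, whatever the density.*

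*Remark 3.1.* For $\alpha>0$, condition (3) is exactly the scaling of Lunk et al. For $\alpha=0$, they expected a dimension-dependent scaling to be needed. Under Assumption 1 it is not: one can take $m_n=n$, $\varepsilon_n=n^{-1/4}$ and $\lambda_n=n^{-1/3}$ in every dimension.

**Connection to Sparse Saliency Maps.** Take $\alpha=0$ and a generic continuous density, or one as in Theorem 2(i). On compact subsets of $U$, the saliency mass outside the single largest coordinate of $\nabla f_n(x)$ then tends to zero. That coordinate may depend on $x$. By Theorem 1(ii), no such conclusion follows from the form of the $\ell_1$-penalty alone.

**Limitations and Extensions.**

*The Tie Region.* Some restriction to $U$ is unavoidable, since a selected boundary may follow $\partial\Omega_i$. It is not needed for gradient regularization of fixed strength. For any Lipschitz loss, any $\eta$ and any $\kappa>0$, a $[0,1]$-valued minimizer of the risk plus $\kappa\,\mathrm{TV}_\rho$ is a $\Lambda$-minimizer in all of $\Omega$. Theorem 2(i) therefore applies everywhere.

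*Rates.* Our results concern exact sparsity in the limit. They give no rates, and the negative statements do not exclude gradients with many small entries.

## 4 Related Work

**Adversarial Robustness and Interpretability.** Sparsity induced by $\ell_\infty$-training has been analyzed for linear and single-layer models by Chalasani et al. (2020) and Ribeiro et al. (2023). Bungert et al. (2023) identified the adversarial total variation. Bungert and Stinson (2024) proved that, at the population level, small Euclidean attacks select Bayes classifiers of least weighted perimeter. The closest work is Lunk et al. (2026), from which we take the objective and the Gamma-convergence scheme. Their theorem identifies the limit functional but asserts no sparsity of its minimizers.

**Anisotropic Total Variation.** Łasica et al. (2017) and Kirisits et al. (2019) show that $\ell_1$-total variation denoising preserves functions that are piecewise constant on rectangles. Our random rounding is related to their squaring and averaging constructions, but our data need not be piecewise constant. For elliptic integrands, Jerrard et al. (2018) found a threshold at $C^{1,1}$ weights for a different property, uniqueness. The planar form of Proposition 5.3 is the classical singular-arc condition of Miele (1962).

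**Baire Category.** The principle that generic continuous costs select extreme points is known for differential inclusions (Bressan, 2013; Bressan et al., 2016). Our use of a semicontinuous defect follows this tradition. The density arguments for hypersurfaces and the two thresholds appear to be new.

**Barron Functions.** Ongie et al. (2020) showed that compactly supported piecewise linear functions such as pyramids have infinite Barron cost. E and Wojtowytsch (2022) showed that singularities of Barron functions lie along affine subspaces. Proposition 5.5 combines the mechanism behind their result with a touching argument.

## 5 Sketch of Proof

We state five propositions, which are proved in the appendices, and deduce Theorems 1 and 2 from them. The first says that the failure of sparsity is upper semicontinuous.

**Proposition 5.1.** *Let $\rho_j\to\rho$ uniformly, and let $u_j$ be $\Lambda$-minimizers for $\rho_j$ in $V$. Along a subsequence, $u_j$ converges in $L^1(V)$ to a $\Lambda$-minimizer $u$ for $\rho$, and*
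$$\limsup_j\int\zeta\rho_j\,\Phi_k(Du_j)\le\int\zeta\rho\,\Phi_k(Du)\qquad\text{for all }\zeta\in C_c^\infty(V;[0,1]).$$

The second is the core of the paper. We round one coordinate to a random sample point in each cell of a partition. On average this preserves the cost of all other derivatives, while it moves $D_1u$ to the nodes, which we place in the dips of the density.

**Proposition 5.2.** *Let $\rho=r(x_1)\rho_0(x)$, where $r$ is rough and $\rho_0$ is continuous and uniformly Lipschitz in $x_1$. If $u$ is a $\Lambda$-minimizer in $V$, then $D_1u$ is concentrated on $\{x_1\in Z\}$ for a null set $Z$.*

The next two come from comparison with orthants.

**Proposition 5.3.** *Let $\rho\in C^1$ and let $\chi_E$ be a $0$-minimizer in $V$. Suppose the normal $\nu$ at a reduced boundary point $x\in\partial^*E\cap V$ has no zero entry. Then $\sum_i\operatorname{sign}(\nu_i)\,\partial_i\rho(x)=0$.*

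**Proposition 5.4.** *In both parts below, $\eta$ can be chosen to satisfy Assumption 1.*

*(i) For every $L>0$ there is an $\eta$ with $0\in U$ and the following property. If $\rho$ is Lipschitz with $\|\nabla\rho\|_{L^\infty}<L\min\rho$, then every selected classifier equals $\chi_{\{x_1+\dots+x_{d-1}>0\}}$ near $0$.*

*(ii) There are an $\eta$ and a $C^2$-neighborhood of $\rho^*=1+(x_1+\dots+x_d)^2$ with the following property. For $\rho$ in this neighborhood put $g=\sum_i\partial_i\rho$. Then every selected classifier equals $\chi_{\{g>0\}}$ near a point of $U$ at which $g=0$ and all $\partial_ig>0$.*

For $d\ge3$, part (i) shows that the conclusion of Theorem 2(i) fails for every Lipschitz density. The roughness condition is thus optimal up to its logarithm. The last proposition is the obstruction for $\alpha>0$.

**Proposition 5.5.** *Let $f$ be a Barron function that vanishes near $\partial\Omega$ and is positive somewhere. Then $\prod_i\partial_if\ne0$ on a set of positive measure.*

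*Proof of Theorem 2.* (i) Proposition 5.2, applied to each coordinate, gives the sets $Z_i$. By slicing, $|D_ju|(\{x_i\in Z_i\})=0$ for $j\ne i$. Hence the measures $|D_iu|=|(\nu_u)_i|\,|Du|$ are mutually singular, which is 1-sparsity.

(ii) By Lemma A.1 and the coarea formula, it suffices to treat $u=\chi_E$. Suppose that $\nu_u$ has sign vector $e\in\{\pm1\}^d$ on a subset of $\partial^*E$ of positive $\mathcal H^{d-1}$-measure. On this set, Proposition 5.3 gives
$$r'(x_1)=-e_1\,r(x_1)\;e\cdot\nabla\log\rho_0(x).\tag{4}$$
The set is rectifiable and the last entry of its normal is nonzero. So a part of positive measure lies on a Lipschitz graph $x_d=\phi(x_1,\dots,x_{d-1})$ inside a small ball. By Fubini's theorem we can fix $x_2,\dots,x_{d-1}$ so that (4) holds along the graph for a set of $x_1$ of positive measure. The right side of (4) is Lipschitz in $x_1$ there, a contradiction. ∎

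*Proof of Theorem 1.* (i) We may assume $s<2$. For each cube $Q\Subset\Omega$ with rational vertices, fix $\zeta_Q\in C_c^\infty(Q;[0,1])$ equal to one on the concentric half cube. Set
$$\Delta_Q(\rho)=\sup\Big\{\int\zeta_Q\rho\,\Phi_{k(s)}(Du)\ :\ u\text{ is a $0$-minimizer for $\rho$ in }Q\Big\}.$$
By Proposition 5.1 each $\Delta_Q$ is upper semicontinuous. The common zero set $\mathcal G$ is therefore a $G_\delta$, and its elements have the required property. It remains to show that $\mathcal G$ is dense.

For $0<\beta<1$ consider the $\beta$-Hölder Takagi–Landsberg function
$$T_\beta(t)=\sum_{j\ge0}2^{-\beta j}\operatorname{dist}(2^jt,\mathbb Z).$$
On a dyadic interval of length $2^{-l}$, the terms with $j<l$ are affine and the others vanish at the endpoints. If $t$ is not dyadic, then $\operatorname{dist}(2^lt,\mathbb Z)\ge\frac14$ for infinitely many $l$. For these $l$, an endpoint $y_l$ of the interval containing $t$ satisfies
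$$|t-y_l|\le2^{-l},\qquad T_\beta(t)-T_\beta(y_l)\ge\tfrac142^{-\beta l}.$$
Thus $1+cT_\beta$ is rough for every $c>0$. If $t$ is also a density point of a set $A$, we can move $y_l$ into $A$ by a distance $o(2^{-l})$. This changes $T_\beta(y_l)$ by $o(2^{-\beta l})$, so $T_\beta$ is not Lipschitz on any set of positive measure.

Now let $\rho_0$ be smooth and positive on $\overline\Omega$. If $s<1$, take $\beta\in(s,1)$ and $\rho_c=\rho_0\prod_i(1+cT_\beta(x_i))$. If $1\le s<2$, take $\beta\in(s-1,1)$ and $\rho_c=\rho_0\,(1+c\int_0^{x_1}T_\beta)$. In both cases $\rho_c\in\mathcal C^s_+$ for small $c>0$, and $\rho_c\to\rho_0$ in $\mathcal C^s$ as $c\to0$. Theorem 2 gives $\rho_c\in\mathcal G$.

(ii) For $1\le s<2$ use Proposition 5.4(i), and for $s\ge2$ use Proposition 5.4(ii). For $s<1$ take the $\eta$ of Proposition 5.4(ii). If $\rho_j\to\rho^*$ uniformly, then selected classifiers for $\rho_j$ subconverge to one for $\rho^*$, by compactness and lower semicontinuity. The limit is not locally constant in $U$. Hence $|Du|(U)>0$ for every selected classifier of every density uniformly close to $\rho^*$. ∎

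Theorem 3 is proved in Appendix E.

## 6 Illustrations

**A devil's staircase.** Take the labels of Proposition 5.4(ii) and $\rho_c=\rho^*\prod_i(1+cT_{1/2}(x_i))$. For $c=0$, the selected boundary near the origin is the hyperplane $\sum_ix_i=0$, so all features are equally salient. As $c\downarrow0$, selected classifiers converge to the corresponding half-space in $L^1$ near the origin. Yet for every $c>0$ their normals are axis-parallel almost everywhere in $U$.

**Euclidean attacks.** Roughness alone does not produce sparsity. Let $\overline{B_b}\subset\Omega$, $\Omega_1=B_a$ and $\Omega_0=\Omega\setminus\overline{B_b}$. Let $\rho$ be radial, with $t^{d-1}\rho(t)$ minimized on $[a,b]$ only at an interior point $t_*$. Slicing along rays shows that $\chi_{B_{t_*}}$ is the unique minimizer of the Euclidean functional $\int\rho\,|Du|$ over $\mathcal A$. For $\rho_j\to\rho$ uniformly, the minimizers $u_j$ and their energies converge. By Reshetnyak's continuity theorem, $\int_U\Phi_{d-1}(Du_j)$ then stays bounded away from zero, however rough the $\rho_j$ are.

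## 7 Conclusion

The $\ell_1$-total variation arising from $\ell_\infty$-attacks makes staircases as cheap as slanted boundaries, and the data density decides between them. Generically, it leaves one active feature below $C^1$ and removes at least one feature below $C^2$. From $C^2$ on, it need not remove any. Trained two-layer networks inherit this behavior in the regime $\alpha=0$. Rates of convergence and the case of a fixed budget remain open.

## Supplementary material

We use the following standard facts (Ambrosio et al., 2000; Amar and Bellettini, 1994).

- **Semicontinuity and coarea.** For a norm $N$ and a continuous $\omega\ge0$, the functional $u\mapsto\int\omega N(Du)$ on an open set is lower semicontinuous in $L^1_{loc}$ and satisfies the coarea formula.
- **Reshetnyak's theorem.** Suppose $u_j\to u$ *strictly*, meaning in $L^1(\Omega)$ and with $|Du_j|(\Omega)\to|Du|(\Omega)$. Then $\int\omega N(Du_j)\to\int\omega N(Du)$ for all bounded continuous $\omega$ and all continuous 1-homogeneous $N$.
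- **Slicing.** Write $x=(x_1,x')$. Then $|D_1u|$ is the integral over $x'$ of $|D(u(\cdot,x'))|$. For $j\ne1$, $|D_ju|$ is the integral over $x_1$ of $|D_j(u(x_1,\cdot))|$.

Constants $c,C$ may change from line to line.

## A Local Minimizers

Let $u$ be a $\Lambda$-minimizer in $V$, let $W\Subset V$, and let $v\in BV(W;[0,1])$. Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, with $\zeta(v-u)$ compactly supported in $W$. The competitor $(1-\zeta)u+\zeta v$ and the product rule give
$$\mathrm{TV}_{\zeta\rho}(u;W)\le\mathrm{TV}_{\zeta\rho}(v;W)+\int_W(\rho\|\nabla\zeta\|_1+\Lambda)\,|u-v|\,dx.\tag{5}$$

*Proof of Proposition 5.1.* Apply (5) to $u_j$ with compactly supported $\zeta$. The choice $v=0$ gives local $BV$ bounds. So a subsequence converges in $L^1(V)$ to some $u\in BV_{loc}(V;[0,1])$.

The choice $v=u$ gives $\limsup_j\int\zeta\rho_j\|Du_j\|_1\le\int\zeta\rho\|Du\|_1$. Since $\Phi_k=\|\cdot\|_1-N_k$, lower semicontinuity for $N_k$ yields the stated inequality.

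Finally, let $v$ be a competitor for $u$ in $W$, and let $\zeta\in C_c^\infty(W;[0,1])$ equal one near $\operatorname{supp}(u-v)$. Passing to the limit in (5) gives
$$\mathrm{TV}_{\zeta\rho}(u;W)\le\mathrm{TV}_{\zeta\rho}(v;W)+\Lambda\|u-v\|_{L^1(W)}.$$
Since $Du=Dv$ where $\zeta\ne1$, the function $u$ is a $\Lambda$-minimizer. ∎

The next argument is that of Bombieri et al. (1969).

**Lemma A.1.** *If $u$ is a $0$-minimizer in $V$, then so is $\chi_{\{u>a\}}$ for every $a\in(0,1)$.*

*Proof.* For $0<h<1-a$ write $u=hu_h+\tilde u$, where $u_h=\min\{(u-a)_+/h,1\}$. By the coarea formula, $\mathrm{TV}_\rho$ is additive for this decomposition. If $v$ is a competitor for $u_h$, then $hv+\tilde u$ is a $[0,1]$-valued competitor for $u$. Hence $u_h$ is a $0$-minimizer. Let $h\to0$ and apply Proposition 5.1. ∎

## B Rough Coordinates

We work under the hypotheses of Proposition 5.2. Fix an open box $Q=J\times Q'\Subset V$ and a cutoff $\zeta=\zeta(x')\in C_c^\infty(Q';[0,1])$. Let $H$ be a primitive of $r$, and put $\tilde r=r\circ H^{-1}$. Since $H$ is bi-Lipschitz, $\tilde r$ is rough.

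Let $\mathfrak n$ and $\mathfrak m$ be the images of the measures $\zeta\rho_0|D_1u|$ and $\|Du\|_1$ on $Q$ under the map $x\mapsto H(x_1)$. We write $\operatorname{conv}_I$ for the convex envelope on an interval $I$.

**Lemma B.1.** *There is a constant $C$ such that for every compact interval $I\subset H(J)$,*
$$\int_I(\tilde r-\operatorname{conv}_I\tilde r)\,d\mathfrak n\le C\,|I|\,\mathfrak m(I).$$

*Proof.* Choose nodes $z_0<\dots<z_M$ with $H([z_0,z_M])=I$. Put $J_l=(z_{l-1},z_l)$ and $S=[z_0,z_M]\times Q'$. Draw $\xi_l\in J_l$ with density proportional to $r$. Define
$$u^\xi(x)=u(\xi_l,x')\quad\text{for }x_1\in J_l,\qquad u^\xi=u\quad\text{on }Q\setminus S.$$
Let $P_\xi$ fix the nodes and send $t\in J_l$ to $z_{l-1}$ if $t<\xi_l$, and to $z_l$ otherwise. Almost surely, for a.e. $x'$, the derivative of $u^\xi(\cdot,x')$ on $[z_0,z_M]$ is the image under $P_\xi$ of the derivative of $u(\cdot,x')$. Also $u(\xi_l,\cdot)\in BV(Q')$ almost surely, so $u^\xi\in BV(Q;[0,1])$. The constants below do not depend on $I$ or on the nodes.

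*The first derivative.* The variable $H(\xi_l)$ is uniform on $H(J_l)$. Hence $\mathbb E\,r(P_\xi t)=\hat r(H(t))$, where $\hat r$ is the piecewise affine interpolant of $\tilde r$ at the points $H(z_l)$. Since $\rho_0(P_\xi x_1,x')\le\rho_0(x)+C|I|$, slicing gives
$$\mathbb E\int_S\zeta\rho\,d|D_1u^\xi|\le\mathbb E\int_S\zeta\,\rho(P_\xi x_1,x')\,d|D_1u|\le\int_I\hat r\,d\mathfrak n+C|I|\,\mathfrak m(I).$$
On the other hand, $\int_S\zeta\rho\,d|D_1u|=\int_I\tilde r\,d\mathfrak n$.

*The other derivatives.* For $j\ne1$,
$$\int_{J_l\times Q'}\zeta\rho\,d|D_ju^\xi|\le\Big(\int_{J_l}r\Big)\int_{Q'}\zeta\,\big(\rho_0(\xi_l,\cdot)+C|I|\big)\,d|D_j(u(\xi_l,\cdot))|.$$
The prefactor cancels the normalization of the density of $\xi_l$. Taking expectations and summing over $l$, we get
$$\mathbb E\int_S\zeta\rho\,d|D_ju^\xi|\le\int_S\zeta\rho\,d|D_ju|+C|I|\,\mathfrak m(I).$$

*Conclusion.* We also have $\|u^\xi-u\|_{L^1}\le(z_M-z_0)|D_1u|(S)\le C|I|\,\mathfrak m(I)$. Insert $v=u^\xi$ in (5) and take expectations. This gives
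$$\int_I(\tilde r-\hat r)\,d\mathfrak n\le C|I|\,\mathfrak m(I).$$
Now choose the $H(z_l)$ as the vertices of the lower convex hull of the graph of $\tilde r$ over a finite grid in $I$ containing its endpoints. As the mesh tends to zero, $\hat r\to\operatorname{conv}_I\tilde r$ uniformly. ∎

**Lemma B.2.** *Let $q$ be continuous near $t$. Put $I_h=[t-h,t+h]$ and $c_h=\operatorname{conv}_{I_h}q$. Suppose that for some $M$ and all $h\le h_0$,*
$$|\{y\in I_h:q(y)>c_h(y)+Mh\}|<h/8.$$
*Then $q(y)\ge q(t)-C|y-t|\log(1/|y-t|)$ for all $y$ near $t$.*

*Proof.* Let $L(h)<\infty$ be the Lipschitz constant of $c_h$ on $I_{h/2}$. On $I_{h/2}$ we have $c_h\le c_{h/2}\le q$. The hypothesis therefore provides points $y_+\in[t+\frac{3h}8,t+\frac h2]$ and $y_-\in[t-\frac h2,t-\frac{3h}8]$ with
$$c_{h/2}(y_\pm)\le c_h(y_\pm)+Mh.$$
Every slope of $c_{h/2}$ on $I_{h/4}$ is at most its chord slope over $[t+\frac h4,y_+]$. That chord slope is at most $L(h)+8M$. The point $y_-$ gives the matching lower bound. Moreover, $c_{h/2}(t)\le\max_\pm c_{h/2}(y_\pm)$. Thus
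$$L(h/2)\le L(h)+8M,\qquad c_{h/2}(t)\le c_h(t)+(L(h)+M)h.$$
With $h_j=2^{-j}h_0$ we obtain $L(h_j)\le C(j+1)$. By continuity $c_{h_j}(t)\to q(t)$, so summation gives $q(t)-c_{h_j}(t)\le C(j+1)2^{-j}$. For $y\in I_{h_j/2}$ we conclude that
$$q(y)\ge c_{h_j}(y)\ge q(t)-C(j+1)2^{-j}.$$
Taking the largest such $j$ proves the claim. ∎

*Proof of Proposition 5.2.* Suppose that $\mathfrak n$ is not singular. Then $\mathfrak n\ge c\,\chi_A\,dy$ for some $c>0$ and some set $A$ of positive measure. Almost every $t\in A$ is a density point of $A$ and satisfies $\mathfrak m(I_h)=O(h)$. The integrand in Lemma B.1 is nonnegative, so at such a point
$$\int_{I_h\cap A}(\tilde r-\operatorname{conv}_{I_h}\tilde r)\,dy=O(h^2),\qquad|I_h\setminus A|=o(h).$$
By Markov's inequality, Lemma B.2 applies to $\tilde r$ at $t$. This contradicts roughness.

Hence $\mathfrak n$ is singular, and $\zeta|D_1u|$ is concentrated in $Q$ on a null set of values of $x_1$. Countably many boxes and cutoffs cover $V$, which completes the proof. ∎

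## C Comparison with Orthants

**Lemma C.1.** *Let $\rho$ be Lipschitz on a bounded open set $W$, and let $u\in BV(W;[0,1])$. Let $O=\{x:x_i>p_i\text{ for }i\le k\}$. If $\varphi=(1-u)\chi_O$ has compact support in $W$, then*
$$\mathrm{TV}_\rho(u+\varphi;W)\le\mathrm{TV}_\rho(u;W)-\int_W\varphi\sum_{i\le k}\partial_i\rho\,dx-\sum_{j>k}\int_W\rho\,d|D_j\varphi|.$$

*Proof.* Put $v=u+\varphi=1-(1-u)(1-\chi_O)$. Let $\phi$ be a mollification of $\chi_O$. For $i\le k$ we have $\partial_i\phi\ge0$, and hence
$$D_i\big(1-(1-u)(1-\phi)\big)=(1-\phi)D_iu+(1-u)\,\partial_i\phi\,dx\ge-(D_iu)^-.$$
In the limit, $(D_iv)^-\le(D_iu)^-$. Since $|D_iv|=D_iv+2(D_iv)^-$, it follows that $|D_iv|-|D_iu|\le D_i\varphi$. Integrate this against $\rho$ and integrate by parts.

For $j>k$, each line in direction $j$ lies in $O$ or misses it. In the first case $v=1$ and $\varphi=1-u$ on the line, and in the second $v=u$ and $\varphi=0$. By slicing, $|D_jv|=|D_ju|-|D_j\varphi|$. ∎

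We will also use the reflection $\check u(x)=1-u(-x)$, $\check\rho(x)=\rho(-x)$, which preserves minimality.

*Proof of Proposition 5.3.* After a translation and sign changes of coordinates, we may assume $x=0$ and $\nu_i>0$ for all $i$. By De Giorgi's theorem, $E/h\to\Pi=\{\nu\cdot y>0\}$ in $L^1_{loc}$ as $h\to0$.

We first recall the density estimate. Let $y$ be near $0$ and in the essential support $F$ of $1-\chi_E$. Put $m(t)=|B_t(y)\setminus E|>0$. Comparison with $E\cup B_t(y)$ gives $|D\chi_E|(B_t(y))\le Cm'(t)$ for a.e. small $t$. The isoperimetric inequality then gives $m^{1-1/d}\le Cm'$, so $m(t)\ge ct^d$. Consequently, each compact subset of $\Pi$ misses $F/h$ for small $h$.

Let $g=\sum_i\partial_i\rho$, and suppose that $g(0)>0$. Choose $L>1$ with $L\min_i\nu_i>\|\nu\|_1$. Put $O=(-h,\infty)^d$ and $W=(-Lh,Lh)^d$. Then $(\overline O\cap\partial W)/h$ is a fixed compact subset of $\Pi$.

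For small $h$, the function $\varphi=\chi_{O\setminus E}$ thus has compact support in $W$. It is nonzero by the convergence of $E/h$, and $g>0$ on $W$. Lemma C.1 with $k=d$ now contradicts minimality. The reflection preserves $\nu$ and changes the sign of $g(0)$, so $g(0)<0$ is impossible too. ∎

*Proof of Proposition 5.4.* Fix a ball $B\Subset\Omega$ centered at $0$ and a small $\delta>0$. In each part we specify an open set $\Omega_1\subset B$ and put $\Omega_0=-\Omega_1$. These sets are realized by
$$\eta=\tfrac12+c\big(\operatorname{dist}(\cdot,\Omega_1^c)-\operatorname{dist}(\cdot,\Omega_0^c)\big)$$
with $c>0$ small. They will be cut from $B$ by disjoint smooth hypersurfaces that are transversal to $\partial B$ for small $\delta$. Hence Assumption 1 holds. Let $u$ be a selected classifier, and let $K=(-(d+1)\delta,(d+1)\delta)$.

(i) Put $\tau=x_1+\dots+x_{d-1}$ and
$$\Omega_1=B\cap\{\tau>\delta(1+\sin(x_d/\delta))\},\qquad W=K^{d-1}\times(-\tfrac\pi2\delta,\tfrac{3\pi}2\delta).$$
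Then $0\in U$. Take $\delta$ so small that $W\Subset B$ and $\pi\delta\sqrt dL<1$.

Let $p\in(-\delta,\delta)^{d-1}$ satisfy $\sum_ip_i>0$, and define $O$ and $\varphi$ as in Lemma C.1 with $k=d-1$. Since $u=1$ on $\Omega_1$, every point of the support of $\varphi$ in $W$ satisfies
$$x_i\ge p_i\quad(i<d),\qquad0<\sum_ip_i\le\tau\le\delta(1+\sin(x_d/\delta)).$$
This forces $|x_i|\le d\delta$ for $i<d$ and keeps $x_d$ away from the ends of its interval. So the support is compact in $W$.

The set $O$ lies in $\{\tau>0\}$ and therefore misses $\Omega_0$. Hence replacing $u$ by $u+\varphi$ in $W$ gives a Bayes classifier. Minimality, Lemma C.1 and the one-dimensional Poincaré inequality yield
$$|D_d\varphi|(W)\le\sqrt dL\int_W\varphi\,dx\le\pi\delta\sqrt dL\,|D_d\varphi|(W).$$
Thus $\varphi=0$. Varying $p$, we find $u=1$ a.e. on $(-\delta,\delta)^d\cap\{\tau>0\}$. By reflection, $u=0$ a.e. on the other half of this cube.

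(ii) Put $\tau=x_1+\dots+x_d$, $\Omega_1=B\cap\{\tau>\delta\}$ and $W=K^d\Subset B$. Consider the conditions
$$\partial_ig>0\text{ on }\overline B\text{ for all }i,\qquad g>0\text{ on }\overline{\Omega_1},\qquad g<0\text{ on }\overline{\Omega_0}.$$
They are open in $C^2$ and invariant under the reflection. They hold for $\rho^*$, for which $g=2d\tau$. They also give a zero of $g$ on the open segment between $\pm\frac\delta d(1,\dots,1)$, which lies in $U$.

Let $p\in(-\delta,\delta)^d$ satisfy $g(p)>0$, and take $k=d$ in Lemma C.1. Then $g>0$ on $O\cap W$, so this set misses $\Omega_0$. The support of $\varphi$ in $W$ lies in $[-\delta,d\delta]^d$. Minimality gives $\int_W g\varphi\le0$, so $\varphi=0$. Varying $p$ and reflecting, we obtain $u=\chi_{\{g>0\}}$ a.e. on $(-\delta,\delta)^d$. ∎

## D Gradients of Barron Functions

*Proof of Proposition 5.5.* Using $\sigma(t)=(t+|t|)/2$, write
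$$f(x)=c+q\cdot x+\tfrac12\int|w\cdot x+b|\,d\gamma.$$
Its weak gradient is $G(x)=q+\frac12\int\operatorname{sign}(w\cdot x+b)\,w\,d\gamma$, with $\operatorname{sign}0=0$. Suppose that $G$ takes values in the closed set $\Sigma=\{p:\prod_ip_i=0\}$ a.e. in $\Omega$.

*Tangent functions.* By dominated convergence, at every $x\in\Omega$,
$$f_x(h):=\lim_{t\downarrow0}\frac{f(x+th)-f(x)}t=G(x)\cdot h+\tfrac12\int_{\{w\cdot x+b=0\}}|w\cdot h|\,d\gamma.$$
Likewise, $G(x+h/j)\to\nabla f_x(h)$ for a.e. $h$, so $\nabla f_x\in\Sigma$ a.e. The function $f_x$ has the same form as $f$, so we may repeat this step. For every $h\ne0$, the function $(f_x)_h$ has gradient in $\Sigma$ a.e., and it is the sum of a linear function and
$$z\mapsto\tfrac12\int_{\{w\cdot x+b=0,\ w\cdot h=0\}}|w\cdot z|\,d\gamma.\tag{6}$$

*The term (6) vanishes.* As $y$ ranges over the line $x+\mathbb Rh$, the sets $\{w\cdot y+b=0,\ w\cdot h\ne0\}$ are pairwise disjoint. So all but countably many are $|\gamma|$-null. The line contains a segment in $\Omega$ near which $f$ vanishes. Choose a non-exceptional $y$ in this segment. Then (6) equals $\frac12(f_y(z)+f_y(-z))=0$. Hence $(f_x)_h$ is linear, with gradient in $\Sigma$.

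*Touching.* Let $\mathbf 1=(1,\dots,1)$. For small $a>0$, the function $f(y)-a\mathbf 1\cdot y$ attains its maximum over $\overline\Omega$ at an interior point $x$. Thus $f_x(h)\le a\mathbf 1\cdot h$ for all $h$.

Let $a^*\ge a$ be the largest number with this property. It is finite, as $h=-\mathbf 1$ shows. By maximality and compactness of the sphere, equality holds at some $h\ne0$. Therefore $(f_x)_h(z)\le a^*\mathbf 1\cdot z$ for all $z$. The left side is linear, so its gradient is $a^*\mathbf 1\notin\Sigma$, a contradiction. ∎

## E Proof of Theorem 3

Put $\delta_n=\sqrt{\log n/n}$, $\mathcal R^*=\min\mathcal R$ and $e(f)=\mathcal R(f)-\mathcal R^*$. We compare the empirical adversarial term directly with the local functional $\mathrm{TV}_\rho$. This gives control of the actual gradients.

**Lemma E.1.** *Under (3), almost surely, for all large $n$ and all $\theta$,*
$$\begin{aligned}\mathcal L_n(\theta)-\mathcal R^*&\ge\tfrac12e(f_\theta)+\varepsilon_n\mathrm{TV}_\rho(f_\theta)+\tfrac12\lambda_nR_{WD}(\theta)-C\delta_n,\\ \mathcal L_n(\theta)-\mathcal R^*&\le2e(f_\theta)+\varepsilon_n\mathrm{TV}_\rho(f_\theta)+2\lambda_nR_{WD}(\theta)+C\delta_n.\end{aligned}$$

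*Proof.* For $f$ as in (2), fix the version $\nabla f(x)=\int w\,\chi_{\{w\cdot x+b>0\}}\,d\gamma$. Consider three uniformly bounded classes of functions:

- $|f(x)-\kappa y|$ with $|c|,\|\gamma\|,|\kappa|\le1$;
- $|\partial_if(x)|$ with $\|\gamma\|\le1$;
- indicators of slabs and of the layers $\{\operatorname{dist}(x,\partial\Omega)\le t\}$.

Bounded affine functions and VC classes have Rademacher complexity $O(n^{-1/2})$. This property survives absolutely convex hulls and composition with Lipschitz functions (Shalev-Shwartz and Ben-David, 2014, Chapter 26; Vershynin, 2018, Section 8.3). So it holds for all three classes. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely their empirical and true means eventually differ by at most $C\delta_n$, uniformly.

By homogeneity, the first class gives $|\widehat{\mathcal R}_n(f)-\mathcal R(f)|\le C\delta_n(1+|c|+\|\gamma\|)$ for every Barron function. Moreover, $|c|\le C(\|f\|_{L^1}+\|\gamma\|)$ and $\|f\|_{L^1}\le C(1+e(f))$. Hence
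$$|\widehat{\mathcal R}_n(f)-\mathcal R(f)|\le C\delta_n(1+e(f)+\|\gamma\|).\tag{7}$$

Next let $\operatorname{dist}(x,\partial\Omega)>\sqrt d\,\varepsilon$. A neuron with $|w\cdot x+b|>\sqrt d\,\varepsilon$ is affine on the $\varepsilon$-cube around $x$. Every other neuron differs from its linearization by at most $\sqrt d\,\varepsilon$ on this cube. So both difference quotients in $\widehat{\mathrm{TV}}_{\varepsilon,n}$ differ from $\|\nabla f(x)\|_1$ by at most
$$\sqrt d\,|\gamma|\big(\{(w,b):|w\cdot x+b|\le\sqrt d\,\varepsilon\}\big).$$
At the remaining points they differ from it by at most $\sqrt d\,\|\gamma\|$. The slabs and the boundary layer have probability $O(\varepsilon)$. Averaging over the sample and using the second and third classes, we get
$$|\widehat{\mathrm{TV}}_{\varepsilon,n}(f)-\mathrm{TV}_\rho(f)|\le C(\varepsilon+\delta_n)\|\gamma\|.\tag{8}$$
The lemma follows from (7) and (8), since $\|\gamma\|\le R_{WD}(\theta)$ and $\delta_n+\varepsilon_n^2=o(\lambda_n)$. ∎

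**Lemma E.2.** *Under Assumption 1, every $\chi_E\in\mathcal A\cap BV(\Omega)$ is a strict limit of functions $g_j\in\mathcal A$ that are restrictions of smooth functions on $\mathbb R^d$.*

*Proof.* Extend $\chi_E$ to $\bar u\in BV(\mathbb R^d;[0,1])$ with $|D\bar u|(\partial\Omega)=0$ (Ambrosio et al., 2000, Proposition 3.21). Its standard mollifications $u_j$ converge strictly to $\chi_E$ in $\Omega$. By Assumption 1, $u_j\ge c$ on $\Omega_1$ and $u_j\le1-c$ on $\Omega_0$, for some $c\in(0,1)$.

Choose smooth nondecreasing maps $S_0,S_1:[0,1]\to[0,1]$ that fix $0$ and $1$, with $S_1=1$ on $[c,1]$ and $S_0=0$ on $[0,1-c]$. For $L>\max S_i'$,
$$|\nabla S_i(u_j)|=L|\nabla u_j|-|\nabla(Lu_j-S_i(u_j))|.$$
Since $Lu_j-S_i(u_j)\to(L-1)\chi_E$ in $L^1$, lower semicontinuity shows that $S_i(u_j)\to\chi_E$ strictly.

Take a smooth $\psi$ with values in $[0,1]$ and $\psi=i$ on $\Omega_i$. Put $g_j=\psi S_1(u_j)+(1-\psi)S_0(u_j)\in\mathcal A$. Then $g_j\to\chi_E$ in $L^1$, and
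$$\int_\Omega|\nabla g_j|\le\int_\Omega\psi|\nabla S_1(u_j)|+\int_\Omega(1-\psi)|\nabla S_0(u_j)|+C\|S_1(u_j)-S_0(u_j)\|_{L^1(\Omega)}.$$
The right side tends to $|D\chi_E|(\Omega)$. ∎

*Proof of Theorem 3.* We work on the event of Lemma E.1 and note that $\delta_n=o(\varepsilon_n)$.

*Recovery sequences.* Let $g\in\mathcal A$ be the restriction of a smooth function. Such a $g$ exists by Assumption 1, and it has a representation (2) (Klusowski and Barron, 2018). Sampling $m_n$ neurons independently from $|\gamma|/\|\gamma\|$ gives networks $f_{\vartheta_n}$ with
$$R_{WD}(\vartheta_n)\le C_g,\qquad\|f_{\vartheta_n}-g\|_{H^1(\Omega)}\le C_g/\sqrt{m_n}=o(\varepsilon_n).$$
By Lemma E.1,
$$\limsup_n\frac{\mathcal L_n(\vartheta_n)-\mathcal R^*}{\varepsilon_n}\le\mathrm{TV}_\rho(g)+2\alpha C_g.\tag{9}$$
Hence every trained sequence satisfies
$$\limsup_n\Big(\frac{e(f_n)}{2\varepsilon_n}+\mathrm{TV}_\rho(f_n)+\frac{\lambda_n}{2\varepsilon_n}R_{WD}(\theta_n)\Big)\le\mathrm{TV}_\rho(g)+2\alpha C_g.\tag{10}$$
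In particular it is bounded in $BV(\Omega)$, hence precompact in $L^1$, and its limit points lie in $\mathcal A$.

*Proof of (i).* Let $\mathsf m=\min_{\mathcal A}\mathrm{TV}_\rho$. By the coarea formula, $\chi_{\{u>t\}}$ is selected for every selected $u$ and a.e. $t\in(0,1)$. So by Lemma E.2 and Reshetnyak's theorem, $\mathrm{TV}_\rho(g)$ can be taken arbitrarily close to $\mathsf m$. With (9), (10), Lemma E.1 and lower semicontinuity, this shows that all limit points are selected and that
$$\mathrm{TV}_\rho(f_n)\to\mathsf m,\qquad(\inf\mathcal L_n-\mathcal R^*)/\varepsilon_n\to\mathsf m.\tag{11}$$

Let $f_n\to u$ along a subsequence, and let $\zeta\in C_c(U;[0,1])$. Lower semicontinuity for the two weights $\zeta\rho$ and $(1-\zeta)\rho$, together with (11), gives $\mathrm{TV}_{\zeta\rho}(f_n)\to\mathrm{TV}_{\zeta\rho}(u)$. Lower semicontinuity for $N_k$ then gives
$$\limsup_n\int\zeta\rho\,\Phi_k(\nabla f_n)\,dx\le\int\zeta\rho\,\Phi_k(Du).$$
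If all selected classifiers are $k$-sparse in $U$, the right side vanishes for every limit point. So the whole sequence is asymptotically $k$-sparse.

Conversely, suppose that some selected classifier is not $k$-sparse in $U$. By the coarea formula, there are a selected $\chi_E$ and a $\zeta\in C_c(U;[0,1])$ with $\int\zeta\,\Phi_k(D\chi_E)>0$. The functions $g_j$ of Lemma E.2 satisfy
$$\mathrm{TV}_\rho(g_j)\to\mathsf m,\qquad\int\zeta\,\Phi_k(\nabla g_j)\,dx\to\int\zeta\,\Phi_k(D\chi_E).$$
Take the $n$-th recovery network of $g_{j_n}$, with $j_n\to\infty$ slowly enough. By (9) and (11) these networks form a trained sequence. By the $H^1$-approximation, it is not asymptotically $k$-sparse.

*Proof of (ii).* Since $\alpha>0$, (10) bounds $R_{WD}(\theta_n)$. It therefore bounds the measures $\gamma_n$ and the constants $c_n$ in (2). By weak-* compactness, a subsequence of $f_n$ converges pointwise and boundedly to a Barron function $f\in\mathcal A$.

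Half-spaces have uniformly bounded perimeter in $\Omega$, so the gradients $\nabla f_n$ are bounded in $BV(\Omega)$. Hence $\nabla f_n\to\nabla f$ in $L^1(\Omega)$ along this subsequence.

The function $f$ vanishes near $\partial\Omega$ and equals one on $\Omega_1$. By Proposition 5.5, $\Phi_{d-1}(\nabla f)=\min_i|\partial_if|$ is positive on a set of positive measure. Outside $U$, the continuous function $f$ takes only the values $0$ and $1$, so $\nabla f=0$ a.e. there. Thus for some compact $K\subset U$,
$$\int_K\Phi_{d-1}(\nabla f_n)\,dx\to\int_K\Phi_{d-1}(\nabla f)\,dx>0$$
along the subsequence. ∎
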